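\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{question}[theorem]{Question}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\A}{\mathcal{A}}

\title{Ads in Season: Fast Near-Optimal Ad Scheduling\\ with Time-Varying Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of an advertisement (ad) depends on when it is shown and on how tired the user is of earlier ads. Darmasubramanian, Pareek, Khan, and Agarwal (2025) modeled this fatigue by exponential decay, and gave a quasi-linear time algorithm that schedules $n$ ads with exponentially small error. Their result needs every moment of the horizon to be available and equally valuable. They left seasonal rewards as an open problem.

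We remove this assumption and also reduce the running time. Let the ads be confined to $m$ time windows, each with an arbitrary reward and cap. The problem is then no longer convex. Nevertheless, we compute a compact description of an $\eps$-optimal schedule in time polynomial in $m$, polylogarithmic in $n$, and linear in $\log(1/\eps)$. If the windows are single instants, such as ad breaks, the time is quasi-linear in $m$. In the original one-window model, we reach error $2^{-n}$ with logarithmically many operations instead of linearly many, and the search for the best number of ads drops from quasi-quadratic to quasi-linear time. We also obtain running times quasi-linear in $n$ for mixtures of decay rates and for power-law forgetting.
\end{abstract}

\section{Introduction}

An advertiser who chooses when to show ads faces two opposing pressures. Some moments are worth more than others, which pulls the ads together. Each exposure tires the user, which pushes them apart. Both pressures are present when:
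\begin{itemize}
\item push notifications do well in the evening and are forbidden at night;
\item a video can be interrupted only at scene changes;
\item the segments of a live stream differ in value and in the number of ads they can carry.
\end{itemize}

Building on the behavioral models of \cite{CHRH22}, Darmasubramanian, Pareek, Khan, and Agarwal \cite{DPKA25} studied the second pressure alone. In their model, ads at times $t_1\le\dots\le t_n$ in $[0,T]$ incur the loss $\sum_{k<i}\delta^{t_i-t_k}$, where $\delta$ measures how long fatigue lasts. Their main theorem locates each optimal time within $2^{-n}$, using $\Theta(n+\tau)$ rounds of binary search, where $\tau=T\ln(1/\delta)$. The proof relies on the convexity of the loss and on the symmetry of the interval. The first limitation that they list is that rewards cannot vary with the season or the time of day. This leads to our first question.

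\begin{question}\label{q:one}
Can a near-optimal schedule still be found efficiently when the reward for an ad varies with time and some times are unavailable?
\end{question}

We model seasonality by $m$ time windows, each with its own bonus and cap. Convexity and symmetry are now both lost. Without caps there are $\binom{n+m-1}{m-1}$ ways to divide the ads among the windows, and every window interacts with every other one. Meanwhile, the input has only $O(m)$ numbers, so even a running time linear in $n$ may be wasteful.

\begin{question}\label{q:two}
Can the optimization be done in time polylogarithmic in the number of ads?
\end{question}

Our main result, Theorem~\ref{thm:main}, answers both questions positively. Table~\ref{tab} compares it with \cite{DPKA25}. Four facts drive the proof. (1) The best cost is a discretely convex function of the cumulative numbers of ads in the windows. (2) Once these numbers are fixed, each window is governed by one fatigue threshold, which a monotone test locates. (3) When the windows are single instants, the value function of the natural dynamic program has only polynomially many linear pieces. (4) Each value function is assembled from affine copies of parts of the next one, so it can be built in polylogarithmic time without listing its pieces.

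\begin{table}[H]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & \cite{DPKA25} & This paper\\
\midrule
One window, times within $2^{-n}$ & $\Theta(n+\tau)$ & $O(\log n+\log\log(2+T))$\\
One window, best $n\le\tilde n$, error $2^{-\tilde n}$ & quasi-quadratic & $O(\tilde n\log\tilde n)$\\
$m$ windows, error $\eps$ & open & $\poly(m)\log n\,\log(n(2+\tau)/\eps)$\\
$m$ instants, error $\eps$ & open & $O(m\log^2(mn)\log(mn\beta/\eps))$\\
$m$ windows and $k$ decay rates & not covered & $n\cdot\poly(m,k,\log(n(2+\tau)/\eps))$, expected\\
\bottomrule
\end{tabular}
\caption{Operations needed to determine a schedule. Listing all its times takes $O(n)$ more. Here $\beta$ is one plus the largest absolute value of a bonus.}
\label{tab}
\end{table}

\subsection{Related Work}

\noindent\textbf{Ad scheduling.}
The closest work is \cite{DPKA25}. The model is theirs, as are the shape of the one-window optimum (two equal piles with evenly spaced ads in between) and the equation that determines it. Leqi et al.\ \cite{LKLM21} use the same fatigue dynamics with several arms and constant base rewards, and plan by integer programming. Aggarwal, Wang, and Zhao \cite{AWZ26} study ads that harm their neighbors under other discount rules. Piles at both ends also appear in optimal trade execution, where quantities are divisible \cite{OW13}.

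\smallskip\noindent\textbf{Repelling points on a line.}
Hubbard \cite{Hub78} described the best arrangements on a homogeneous lattice under convex repulsion. Di Marino, Lewin, and Nenna \cite{DLN24} showed that the least energy of classical electrons on a line is convex in their number, for any external potential. The closest algorithmic result is due to Emmerich \cite{Emm26}, who selects $n$ of $m$ points on a line with least Riesz energy. He derives submodularity from a Monge inequality and solves a minimum cut problem with $O(n^2(m-n)^2)$ arcs, in time $O(n^3(m-n)^3)$. His argument adapts to our problem when the windows are instants, so polynomial solvability of that case should be credited to him. Our contribution there is the quasi-linear bound for exponential decay.

\smallskip\noindent\textbf{Discrete convexity.}
Convexity in cumulative counts is the multimodularity of Hajek \cite{Haj85}, which is much used in admission control \cite{AGH00}. Our exchange lemma belongs to this tradition and uses the same Monge inequality as \cite{Emm26}. We rely on the minimization of $L^\natural$-convex functions \cite{FM00,Mur03} and on the comparison argument of Topkis \cite{Top78}.

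\smallskip\noindent\textbf{Optimization along a chain.}
Guessing one number and then solving optimality conditions from left to right is the classical shooting method. Dynamic programs that store a whole function of a decaying state are used in spike inference \cite{JHFW20}. Our representation of such functions uses persistent search trees \cite{DSST89} with shared subtrees, as in grammar compression \cite{Ryt03}. For mixtures of decay rates we call the convex solver of Dong, Lee, and Ye \cite{DLY21}.

\subsection{Organization}

Section~\ref{sec:problem} defines the problem, and Section~\ref{sec:algo} gives the algorithms and the main theorem. Sections~\ref{sec:windows}, \ref{sec:slots} and~\ref{sec:one} prove its three parts. Section~\ref{sec:impl} derives consequences, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Description}\label{sec:problem}

We are given a horizon $T>0$, a decay parameter $\delta\in(0,1)$, and a number of ads $n\ge2$ (written $n+1$ in \cite{DPKA25}). We are also given \emph{windows} $[p_j,q_j]$ with
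\[
0\le p_1\le q_1\le p_2\le\dots\le p_m\le q_m\le T .
\]
Window $j$ has a \emph{bonus} $b_j\in\mathbb R$ and a \emph{cap} $c_j\in\{1,\dots,n\}$. We write $M=\sum_jc_j$ and $\beta=1+\max_j|b_j|$, and assume $M\ge n$. If $p_j=q_j$ for all $j$ and these times are distinct, we call the windows \emph{slots}.

A \emph{schedule} $S$ chooses a multiset of $x_j\le c_j$ times in each window $j$. We list them window by window as $t_1\le t_2\le\cdots$. The \emph{count vector} of $S$ is given by $C_j=x_1+\dots+x_j$, with $C_0=0$, and its \emph{size} is $C_m$. Its \emph{loss} and \emph{cost} are
\[
L(S)=\sum_{k<i}f(t_i-t_k),\qquad E(S)=L(S)-\sum_jb_jx_j ,
\]
where the \emph{forgetting curve} is $f(u)=\delta^u$ unless stated otherwise. A schedule of size $n$ earns the reward
\[
R(S)=\sum_{i=0}^{n-1}B(i)-\gamma E(S).
\]
As in \cite{DPKA25}, the function $B$ models mere exposure and hedonic adaptation, and $\gamma>0$ is the strength of fatigue. Bonuses are measured in units of $\gamma$. The model of \cite{DPKA25} is the case of one window $[0,T]$ with $b_1=0$.

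For fixed $n$, maximizing $R$ means minimizing $E$. A schedule of size $n$ is \emph{$\eps$-optimal} if its cost exceeds the least cost for that size by at most $\eps$. Throughout, $0<\eps\le1/2$.

We multiply all times by $\ln(1/\delta)$, so that $f(u)=e^{-u}$ and the horizon is $\tau=T\ln(1/\delta)$. For each ad, define
\[
\ell_i=\sum_{k<i}e^{-(t_i-t_k)},\qquad r_i=\sum_{k>i}e^{-(t_k-t_i)} .
\]
Thus $\ell_i$ is the \emph{fatigue level} that ad $i$ meets, $L=\sum_i\ell_i$, and $\partial L/\partial t_i=r_i-\ell_i$.

Like \cite{DPKA25}, we compute with real numbers. An \emph{operation} is an arithmetic step, a comparison, or an evaluation of $\exp$, $\ln$ or a rounding. Rounding is needed only to obtain numbers of ads, so a binary search over $\{0,\dots,n\}$ could replace it.

\section{Near-Optimal Algorithms for Seasonal Ad Scheduling}\label{sec:algo}

We begin with the case where the count vector is known. Suppose that we enter a window $[p,q]$ at fatigue level $s>0$. The \emph{threshold rule} with threshold $\theta>0$ shows an ad as soon as the level is at most $\theta$, and shows any leftover ads at $q$. With $a=\max\{0,\lceil\theta-s\rceil\}$, its $i$-th ad appears at
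\begin{equation}\label{eq:rule}
\hat t_i(\theta)=
\begin{cases}
p, & i\le a,\\[2pt]
\min\big\{q,\ p+\ln\frac{s+a}{\theta}+(i-a-1)\ln(1+\frac1\theta)\big\}, & i>a.
\end{cases}
\end{equation}
With the same $a$, we define
\[
\rho_s(\theta)=a+\frac{\theta(\theta+1)}{s+a}.
\]

We test thresholds as follows. Suppose that a nonempty prefix of the ads has been \emph{fixed}, and call the other ads \emph{free}. A \emph{trial} starts from $H=\sum_{i\text{ fixed}}e^{t_i}$ and from a guess $G>0$ for $\sum_{i\text{ free}}e^{-t_i}$. It takes the free ads in order, and stops if $G\le0$. Otherwise it puts the next ad at the point $t$ of that ad's window nearest to the unique zero of the increasing function
\[
\phi(t)=Ge^{t}-1-He^{-t},
\]
and replaces $(H,G)$ by $(H+e^t,\,G-e^{-t})$. The trial \emph{overshoots} if it places all the ads and ends with $G>0$.

\begin{algorithm}[H]
\caption{Ad times for a given count vector}\label{alg:times}
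\begin{algorithmic}[1]
\STATE \textbf{Input:} a count vector $C$ of size $n$, and an accuracy $\eta\in(0,1)$.
\STATE Fix the first ad at the left end of its window.
\FOR{each window $[p,q]$ that has a free ad, from left to right}
\STATE Let $s=\sum_{i\text{ fixed}}e^{-(p-t_i)}$.
\STATE Bisect over $y\in[-2\tau-1,\ln n]$ to accuracy $\eta/(mn^3)$. Keep the lower half exactly when the trial with guess $e^{-p}\rho_s(e^y)$ overshoots.
\STATE Fix the free ads of this window by \eqref{eq:rule} with $\theta=e^y$.
\ENDFOR
\RETURN the schedule and its cost $\tilde\Phi(C)$.
\end{algorithmic}
\end{algorithm}

The second algorithm searches over count vectors. It adds a small multiple of $Q(C)=\sum_{0\le u<v\le m}(C_v-C_u)^2$, which absorbs the errors of Algorithm~\ref{alg:times}.

\begin{algorithm}[H]
\caption{Near-optimal schedule for windows}\label{alg:windows}
\begin{algorithmic}[1]
\STATE Set $\eta=\eps/(2m^2n^2)$.
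\STATE Minimize $\tilde\Phi+\eta Q$ over the count vectors of size $n$, using Theorem~\ref{thm:murota}.
\RETURN the schedule that Algorithm~\ref{alg:times} gives for the minimizer.
\end{algorithmic}
\end{algorithm}

For slots we use dynamic programming, at first without prescribing the size. Put $d_j=e^{-(p_{j+1}-p_j)}$ for $j<m$, $d_m=1$, and $V_{m+1}=0$. For all real $s$, define
\begin{align}
U_j(s)&=V_{j+1}(d_js),\qquad D_j(s)=s-b_j+U_j(s+1)-U_j(s),\notag\\
V_j(s)&=\min_{x\in\{0,\dots,c_j\}}\Big\{xs+\tbinom x2-b_jx+U_j(s+x)\Big\}.\label{eq:bellman}
\end{align}

\begin{algorithm}[H]
\caption{Optimal schedule of unrestricted size for slots}\label{alg:slots}
\begin{algorithmic}[1]
\FOR{$j=m,\dots,1$}
\STATE Find the zero $\theta_j$ of $D_j$, and assemble the graph of $V_j$ from that of $U_j$ by \eqref{eq:paste}.
\ENDFOR
\STATE Set $s=0$.
\FOR{$j=1,\dots,m$}
\STATE Set $x_j=\min\{c_j,\max\{0,\lceil\theta_j-s\rceil\}\}$, and then $s\gets d_j(s+x_j)$.
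\ENDFOR
\RETURN $(x_1,\dots,x_m)$.
\end{algorithmic}
\end{algorithm}

Section~\ref{sec:price} shows how to obtain exactly $n$ ads. We can now state our main result.

\begin{theorem}\label{thm:main}
Each task below can be done deterministically. The output consists of $O(m)$ numbers, from which the $i$-th time in any given window can be computed in $O(1)$ operations.
\begin{enumerate}
\item[(a)] For arbitrary windows, bonuses and caps, an $\eps$-optimal schedule can be found in
\[
\poly(m)\cdot\log n\cdot\log\big(n(2+\tau)/\eps\big)
\]
operations.
\item[(b)] For slots, a schedule of least cost over all sizes can be found exactly in $O(m\log^2(mn))$ operations. An $\eps$-optimal schedule of size $n$ can be found in $O(m\log^2(mn)\log(mn\beta/\eps))$ operations.
\item[(c)] For the single window $[0,T]$, a schedule whose times are all within $\eps$ of the optimal times, in the original time units, can be found in $O(\log\log(n(2+T)/\eps))$ operations.
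\end{enumerate}
\end{theorem}

\section{Analysis for Windows}\label{sec:windows}

The proof of Theorem~\ref{thm:main}(a) has four steps. Section~\ref{sec:exchange} proves an exchange inequality for counts. Section~\ref{sec:trial} shows that one number determines all the optimal times. Section~\ref{sec:approx} analyzes Algorithm~\ref{alg:times}, and Section~\ref{sec:counts} analyzes Algorithm~\ref{alg:windows}.

\subsection{The Cost is Discretely Convex in the Counts}\label{sec:exchange}

The first lemma says that two schedules can trade ads, bringing their counts closer together, at no extra total cost. It does not need exponential decay. Functions of count vectors such as $\psi$ act coordinatewise.

\begin{lemma}\label{lem:exchange}
Let $f$ be nonnegative, nonincreasing and convex. Let $\psi:\mathbb Z\to\mathbb Z$ satisfy $\psi(0)=0$ and $\psi(z+1)-\psi(z)\in\{0,1\}$ for all $z$. Let $S,S'$ be schedules of any sizes, with count vectors $C,C'$. Then there are schedules $\hat S,\hat S'$ with count vectors $C+\psi(C'-C)$ and $C'-\psi(C'-C)$ such that
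\[
E(\hat S)+E(\hat S')\le E(S)+E(S').
\]
\end{lemma}

\begin{proof}
A \emph{site} is a window together with a time in it. Number the sites used by $S$ or $S'$ as $1,\dots,N$, first by window and then by time. Let $z_1\le\dots\le z_N$ be their times. Put $f_{u,v}=f(z_v-z_u)$ for $1\le u\le v\le N$, and $f_{u,v}=0$ if $u=0$ or $v=N+1$. For $1\le u\le v\le N$, let
\[
w_{u,v}=f_{u,v}-f_{u-1,v}-f_{u,v+1}+f_{u-1,v+1}.
\]
Each $w_{u,v}$ is nonnegative. This follows from convexity if $u>1$ and $v<N$, from monotonicity if exactly one of these inequalities holds, and from $f\ge0$ otherwise. By telescoping, $f_{u',v'}=\sum_{u\le u',\,v\ge v'}w_{u,v}$. So a schedule on these sites, with $X_v$ ads at the first $v$ sites, has loss
\begin{equation}\label{eq:ranges}
L=\sum_{1\le u\le v\le N}w_{u,v}\binom{X_v-X_{u-1}}{2}.
\end{equation}

Let $X,X'$ belong to $S,S'$. Set $\hat X=X+\psi(X'-X)$ and $\hat X'=X'-\psi(X'-X)$. Consider a range of consecutive sites in which $S$ has $y$ ads and $S'$ has $y'$. Since $\psi$ is nondecreasing and $1$-Lipschitz, $\hat X$ and $\hat X'$ give this range $y+h$ and $y'-h$ ads, for an integer $h$ between $0$ and $y'-y$. Both numbers lie between $y$ and $y'$, and their sum is $y+y'$.

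Applied to single sites and to whole windows, this shows that $\hat X$ and $\hat X'$ define schedules that obey the caps and have the same total bonus as $S$ and $S'$. For every range it also gives $\binom{y+h}2+\binom{y'-h}2\le\binom y2+\binom{y'}2$. The claim now follows from \eqref{eq:ranges}.
\end{proof}

Let $\mathcal C$ be the set of count vectors of size $n$. It consists of the integer vectors with $C_0=0$, $C_m=n$ and $0\le C_j-C_{j-1}\le c_j$. For $C\in\mathcal C$, let $\Phi(C)$ be the least cost of a schedule with count vector $C$. It is attained by compactness when $f$ is continuous. A function $g$ on $\mathcal C$ is \emph{midpoint convex} if, for all $C,C'\in\mathcal C$,
\begin{equation}\label{eq:mid}
g(C)+g(C')\ge g\big(\lfloor\tfrac{C+C'}2\rfloor\big)+g\big(\lceil\tfrac{C+C'}2\rceil\big).
\end{equation}
Taking $\psi(z)=\lfloor z/2\rfloor$ gives the following.

\begin{corollary}\label{cor:mid}
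The function $\Phi$ is midpoint convex for every continuous $f$ as in Lemma~\ref{lem:exchange}.
\end{corollary}

\subsection{Dependence of the Times on a Single Number}\label{sec:trial}

We return to $f(u)=e^{-u}$ and consider one iteration of the loop in Algorithm~\ref{alg:times}. At least one ad is fixed, and no fixed ad lies after the left end of the current window. Let $t^*$ be a completion of the fixed ads that has count vector $C$ and least loss. Put $G^*=\sum_{i\text{ free}}e^{-t_i^*}$.

\begin{lemma}\label{lem:kkt}
Let $i$ be a free ad with window $[p,q]$. At $t^*$, we have $r_i\ge\ell_i$ if $t^*_i<q$, and $r_i\le\ell_i$ if $t^*_i>p$.
\end{lemma}

\begin{proof}
Consider the ads of this window that are shown at time $t_i^*$. Along this group, $r_k-\ell_k$ falls by $2$ from each ad to the next. If $t_i^*<q$, the last ad $k$ of the group is free and can be moved slightly to the right without changing the order. Optimality gives $0\le r_k-\ell_k\le r_i-\ell_i$. If $t^*_i>p$, the first ad $k$ of the group is free and can be moved to the left, so $r_i-\ell_i\le r_k-\ell_k\le0$.
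\end{proof}

We use these conditions to show that a trial tells us on which side of $G^*$ its guess lies.

\begin{lemma}\label{lem:trial}
The trial with guess $G^*$ produces $t^*$. A trial overshoots if and only if its guess exceeds $G^*$.
\end{lemma}

\begin{proof}
Suppose that the trial with guess $G^*$ agrees with $t^*$ before ad $i$. Then $H=\sum_{k<i}e^{t_k^*}$ and $G=\sum_{k\ge i}e^{-t_k^*}>0$, so $\phi(t_i^*)=r_i-\ell_i$. By Lemma~\ref{lem:kkt}, $t_i^*$ is the point of the window nearest to the zero of $\phi$. By induction, this trial produces $t^*$ and ends with $G=0$.

In any trial, placing an ad at $t\in[p,q]$ changes the product $HG$ by
\begin{equation}\label{eq:product}
(H+e^t)(G-e^{-t})-HG=\phi(t)=\operatorname{median}\{\phi(p),0,\phi(q)\}.
\end{equation}
Consider two trials that reach the same ad in states $(H_1,G_1)$ and $(H_2,G_2)$, with $G_1>0$ and
\begin{equation}\label{eq:inv}
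H_2\le H_1,\qquad H_2G_2>H_1G_1 .
\end{equation}
Then $G_2>G_1$, so the second trial also continues, and $\phi_2>\phi_1$ everywhere. The second trial therefore places the ad no later than the first, which preserves $H_2\le H_1$. By \eqref{eq:product}, its product changes by at least as much. Hence \eqref{eq:inv} holds after the step.

Initially \eqref{eq:inv} holds whenever the second guess is the larger one. Comparing with the trial for $G^*$, we see that a larger guess never stops and ends with $HG>0$. A smaller guess either stops or ends with $HG<0$.
\end{proof}

A trial need not treat the ads one at a time, because inside a window it follows the threshold rule.

\begin{lemma}\label{lem:closed}
Fix a window $[p,q]$ and $s>0$.
\begin{enumerate}
\item[(i)] The function $\rho_s$ is an increasing bijection of $(0,\infty)$, and can be inverted in $O(1)$ operations.
\item[(ii)] Suppose that a trial reaches the free ads of this window with $He^{-p}=s$ and $Ge^p=\rho_s(\theta)$. Until it stops, it places the $i$-th of them at $\hat t_i(\theta)$.
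\item[(iii)] For all $\theta,\theta'>0$, we have $|\hat t_i(\theta)-\hat t_i(\theta')|\le i\,|\ln\theta-\ln\theta'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function increases while $a$ is constant. The value of $a$ changes at $\theta=s+a$, where the formulas for $a$ and for $a+1$ both give $s+2a+1$. The limits at $0$ and $\infty$ are $0$ and $\infty$. It follows that $r=\rho_s(\theta)$ determines $a=\max\{0,\lceil(r-s-1)/2\rceil\}$, and that $\theta$ is the positive root of $\theta(\theta+1)=(s+a)(r-a)$.

(ii) Let $i\le a$, and suppose that $i-1$ of the ads have been placed at $p$. Then $\phi(p)=r-s-2i+1$. This is positive because $r>s+2a-1$, so the $i$-th ad is also placed at $p$.

After $a$ ads, $HG=(s+a)(r-a)=\theta(\theta+1)$. In terms of the level $\ell=He^{-t}$, we then have $\phi(t)=\theta(\theta+1)/\ell-1-\ell$, which vanishes exactly when $\ell=\theta$. This happens at time $p+\ln((s+a)/\theta)\ge p$. An ad placed at the zero leaves $HG$ unchanged, by \eqref{eq:product}, and raises the level to $\theta+1$. So the next zero comes $\ln(1+1/\theta)$ later. Every placement lowers $\phi$, so once a zero lies beyond $q$, all remaining ads of the window go to $q$.

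(iii) The formulas in \eqref{eq:rule} for $a$ and for $a+1$ agree at $\theta=s+a$, so $\hat t_i$ is continuous. For constant $a<i$, the second entry of the minimum has derivative $-1-(i-a-1)/(1+\theta)$ with respect to $\ln\theta$. Its absolute value is at most $i$.
\end{proof}

\begin{corollary}\label{cor:fast}
Whether a trial overshoots can be decided in $O(m)$ operations.
\end{corollary}

\begin{proof}
The times in \eqref{eq:rule} form a pile at $p$, an arithmetic progression, and a pile at $q$. Hence $\sum e^{\hat t_i}$ and $\sum e^{-\hat t_i}$ have closed forms, and we can update $(H,G)$ across a window in $O(1)$ operations. Since $G$ only decreases, it suffices to test $G\le0$ at the end of each window.
\end{proof}

\subsection{Approximating the Times}\label{sec:approx}

An error in the guess may grow from one window to the next. Algorithm~\ref{alg:times} avoids this by starting a new search in each window.

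\begin{lemma}\label{lem:inner}
Algorithm~\ref{alg:times} uses $O(m^2\log(mn(2+\tau)/\eta))$ operations, and $\Phi(C)\le\tilde\Phi(C)\le\Phi(C)+\eta$.
\end{lemma}

\begin{proof}
Moving the first ad earlier cannot increase the loss, so Line~2 loses nothing.

Consider the iteration for a window $[p,q]$. Put $r=G^*e^p$ and $\theta^*=\rho_s^{-1}(r)$, and let $a$ be the integer that belongs to $\theta^*$. Both $s$ and $r$ lie in $[e^{-\tau},n]$. If $a=0$, then $\theta^*\le s$ and $\theta^*(\theta^*+1)=sr\ge e^{-2\tau}$. If $a\ge1$, then $\theta^*+1>s+a$, which gives $s<\theta^*<r$. In both cases $e^{-2\tau}/2\le\theta^*\le n$, so $\ln\theta^*$ lies in the search interval.

By Lemmas~\ref{lem:trial} and~\ref{lem:closed}(i), the bisection finds $\ln\theta^*$ within $\zeta=\eta/(mn^3)$. By Lemma~\ref{lem:closed}(ii) and (iii), every newly fixed ad is within $n\zeta$ of its time in $t^*$. Substituting the new times into $t^*$ gives a valid schedule. It changes each of the $\binom n2$ terms of the loss by at most $2n\zeta$. So the least loss of a completion rises by at most $n^3\zeta=\eta/m$ per iteration, and by at most $\eta$ in total.

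There are at most $m$ iterations, each with $O(\log(mn(2+\tau)/\eta))$ trials, and Corollary~\ref{cor:fast} applies to each trial. Finally, $L=\sum_i\ell_i$ can be computed in $O(m)$ operations, because the levels rise by $1$ along each pile and equal $\theta$ between the two piles of a window.
\end{proof}

\subsection{Finding the Counts}\label{sec:counts}

Midpoint convexity is equivalent to $L^\natural$-convexity \cite{FM00}. The scaling algorithm for such functions gives the following.

\begin{theorem}[{\cite[Section 10.3]{Mur03}}]\label{thm:murota}
Given a point of $\mathcal C$ and an evaluation oracle for a midpoint convex function $g:\mathcal C\to\mathbb R$, a minimizer of $g$ can be found deterministically with $\poly(m)\log n$ evaluations and operations.
\end{theorem}

We know $\Phi$ only approximately, and $\tilde\Phi$ may violate \eqref{eq:mid}. The term $\eta Q$ repairs this.

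\begin{lemma}\label{lem:noise}
If $\Phi\le\tilde\Phi\le\Phi+\eta$ on $\mathcal C$, then $\tilde\Phi+\eta Q$ is midpoint convex.
\end{lemma}

\begin{proof}
Fix $C,C'\in\mathcal C$. By Corollary~\ref{cor:mid}, $\tilde\Phi$ violates \eqref{eq:mid} by at most $2\eta$. For $u<v$, put $y=C_v-C_u$ and $y'=C'_v-C'_u$. Passing to the two rounded midpoints replaces $y,y'$ by integers that have the same sum and differ by at most $1$. This never increases $y^2+y'^2$, and lowers it by at least $2$ if $|y-y'|\ge2$. So the claim holds if some pair $u<v$ has $|y-y'|\ge2$.

Otherwise any two entries of $C'-C$ differ by at most $1$. Since $C'_0-C_0=0$, they all lie in $\{0,1\}$ or all lie in $\{-1,0\}$. The rounded midpoints are then $C$ and $C'$ themselves, and \eqref{eq:mid} is an equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Filling the windows from left to right gives a point of $\mathcal C$. By Lemmas~\ref{lem:inner} and~\ref{lem:noise}, Theorem~\ref{thm:murota} applies to $\tilde\Phi+\eta Q$. Let $\hat C$ be the minimizer that it returns. As $0\le Q\le m^2n^2$, the output has cost
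\[
\tilde\Phi(\hat C)\le\min\Phi+\eta+\eta m^2n^2\le\min\Phi+\eps .
\]
Multiplying the bounds in Theorem~\ref{thm:murota} and Lemma~\ref{lem:inner} gives the running time. The schedule is described by the count, the level $s$, and the threshold of each window.
\end{proof}

\section{Analysis for Slots}\label{sec:slots}

We prove Theorem~\ref{thm:main}(b) in three steps. We first bound the number of linear pieces of $V_j$ and show that one threshold per slot is optimal. We then build each $V_j$ in polylogarithmic time. Last, we enforce the size $n$.

\subsection{The Value Functions Have Few Pieces}

Fix $j$. A \emph{plan} is a schedule of any size on the slots $j,\dots,m$, and we identify it with its count vector $C$. Unrolling \eqref{eq:bellman} gives
\[
V_j(s)=\min_C\{E(C)+s\,\sigma(C)\},\qquad \sigma(C)=\sum_{k\ge j}x_ke^{-(p_k-p_j)} .
\]
So $V_j$ is concave and piecewise linear, and $V_1(0)$ is the least cost of a schedule. A \emph{piece} is a maximal interval on which the function is linear. Summation by parts gives $\sigma(C)=\sum_{k\ge j}\omega_kC_k$, where every $\omega_k$ is positive because the slot times are distinct.

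\begin{lemma}\label{lem:mono}
If the plan $C$ is optimal at $s$ and the plan $C'$ is optimal at $s'>s$, then $C\ge C'$ in every coordinate.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:exchange} with $\psi(z)=\max\{z,0\}$ shows that $C^+=\max\{C,C'\}$ and $C^-=\min\{C,C'\}$ are plans, and that $E(C^+)+E(C^-)\le E(C)+E(C')$. Let
\[
\Delta=\sigma(C^+)-\sigma(C)=\sigma(C')-\sigma(C^-)\ge0 .
\]
Optimality gives $E(C)\le E(C^+)+s\Delta$ and $E(C')\le E(C^-)-s'\Delta$. Adding these yields $(s-s')\Delta\ge0$. Hence $\Delta=0$, and so $C^+=C$.
\end{proof}

\begin{corollary}\label{cor:pieces}
Throughout the interior of a piece of $V_j$, exactly one plan is optimal. The number of pieces is at most $K=mM+1\le m^2n+1$.
\end{corollary}

\begin{proof}
If $C$ is optimal at an interior point of a piece, then $\sigma(C)$ is the slope of that piece. Plans that are optimal at two different interior points are comparable, by Lemma~\ref{lem:mono}, and have the same value of $\sigma$. So they coincide. From one piece to the next the plan changes, and hence the integer $\sum_kC_k\in[0,mM]$ strictly decreases.
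\end{proof}

The same monotonicity gives the thresholds.

\begin{lemma}\label{lem:threshold}
The function $D_j$ has exactly one zero $\theta_j$. It is negative to the left of $\theta_j$ and positive to the right. The minimum in \eqref{eq:bellman} is attained at $x=\min\{c_j,\max\{0,\lceil\theta_j-s\rceil\}\}$.
\end{lemma}

\begin{proof}
Temporarily set $c_j=1$, which changes neither $U_j$ nor $D_j$. Then $D_j(s)$ is the value of $x=1$ in \eqref{eq:bellman} minus the value of $x=0$. Suppose that $D_j(s')\le0$, so that some optimal plan at $s'$ has $x_j=1$. By Lemma~\ref{lem:mono}, every optimal plan at any $s<s'$ has $x_j=1$, and so $D_j(s)<0$. Moreover, $U_j$ is Lipschitz, so $D_j$ is continuous and tends to $\pm\infty$ as $s\to\pm\infty$. This proves the claims about $D_j$.

For general $c_j$, raising $x$ to $x+1$ in \eqref{eq:bellman} changes the value by $D_j(s+x)$. It is therefore optimal to raise $x$ as long as $s+x<\theta_j$ and $x<c_j$.
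\end{proof}

\subsection{Building a Value Function by Copying}

Cut the graph of $U_j$ into the parts $Y^-$, $Y$ and $Y^+$ that lie over $(-\infty,\theta_j)$, $[\theta_j,\theta_j+1)$ and $[\theta_j,\infty)$. Note that $Y$ is contained in $Y^+$. Define the affine map $\A(s,v)=(s-1,\ v+s-1-b_j)$.

\begin{lemma}\label{lem:paste}
From left to right, the graph of $V_j$ is the concatenation of
\begin{equation}\label{eq:paste}
\A^{c_j}Y^-,\quad \A^{c_j}Y,\quad \A^{c_j-1}Y,\quad\dots,\quad\A Y,\quad Y^+ .
\end{equation}
The slope of $V_j$ changes at every junction between two of these parts.
\end{lemma}

\begin{proof}
Induction on $x$ gives
\[
\A^x\big(s+x,\,U_j(s+x)\big)=\Big(s,\ xs+\tbinom x2-b_jx+U_j(s+x)\Big).
\]
By Lemma~\ref{lem:threshold}, the value $x\in\{1,\dots,c_j\}$ is optimal on $[\theta_j-x,\theta_j-x+1)$. The value $c_j$ is also optimal further left, and the value $0$ is optimal on $[\theta_j,\infty)$. This proves \eqref{eq:paste}.

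At the junctions $\theta_j-c_j+1,\dots,\theta_j$, the optimal value of $x$ changes. By Corollary~\ref{cor:pieces}, none of them is interior to a piece. The point $\theta_j-c_j$ is not counted as a junction: we always treat the first two entries of \eqref{eq:paste} as the \emph{single} part $\A^{c_j}(Y^-\cup Y)$, which comes from one cut of $U_j$ at $\theta_j+1$.
\end{proof}

Thus pasting never splits a piece in two. This matters, because spurious breakpoints could be copied again and again, and their number could grow exponentially.

\begin{lemma}\label{lem:tree}
Algorithm~\ref{alg:slots} returns a schedule of least cost and uses $O(m\log^2K)$ operations.
\end{lemma}

\begin{proof}
Correctness follows from \eqref{eq:bellman} and Lemma~\ref{lem:threshold}. It remains to implement the first loop.

\emph{Representation.} We store the pieces of a graph, with half-open domains, at the leaves of an AVL tree. Each internal node stores the breakpoint between its two subtrees. Each node also carries a pending map
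\[
(s,v)\mapsto(\alpha s+\alpha',\ v+\kappa s+\kappa'),\qquad\alpha>0,
\]
which applies to its whole subtree. Such maps are closed under composition, and they send pieces to pieces in the same order. Nodes are never overwritten. An update copies the nodes that it touches, and a pending map is pushed down by copying the two children.

A whole graph can then be transformed in $O(1)$ operations. The usual search, split and join procedures evaluate, cut and concatenate graphs of at most $K$ pieces in $O(\log K)$ operations, and they leave their inputs intact. In particular, we may join a graph to a transformed copy of itself. Sharing nodes does not affect the height, which is logarithmic in the number of pieces represented.

\emph{Finding $\theta_j$.} One transformation turns the graph of $V_{j+1}$ into that of $U_j$. An evaluation of $D_j$ then costs $O(\log K)$. We descend the tree of $U_j$, going right at a breakpoint $z$ exactly when $D_j(z)\le0$. By Lemma~\ref{lem:threshold}, we reach the piece that contains $\theta_j$. A second descent, which tests $D_j(z-1)$, reaches the piece that contains $\theta_j+1$. The two pieces give the affine formula for $D_j$ just to the right of $\theta_j$. It vanishes at $\theta_j$ and has positive slope, so we can solve it for $\theta_j$. This takes $O(\log^2K)$ operations.

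\emph{Pasting.} Let $Z_x$ be the concatenation of $\A^xY,\dots,\A Y$. Then $Z_{x+x'}$ is $\A^xZ_{x'}$ followed by $Z_x$. Repeated doubling therefore builds $Z_{c_j-1}$ with $O(\log(c_j+1))$ joins. The graph of $V_j$ is the concatenation of $\A^{c_j}(Y^-\cup Y)$, $Z_{c_j-1}$ and $Y^+$.

By induction and Lemma~\ref{lem:paste}, the leaves of the resulting tree are exactly the pieces of $V_j$. Every intermediate graph is a transformed part of $U_j$ or $V_j$, so it has at most $K$ leaves by Corollary~\ref{cor:pieces}. Since $c_j<K$, pasting also takes $O(\log^2K)$ operations.
\end{proof}

\subsection{Showing Exactly $n$ Ads}\label{sec:price}

We control the size with a Lagrange multiplier, and then use Lemma~\ref{lem:exchange} to reach $n$ exactly.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The first claim is Lemma~\ref{lem:tree}. If we add $\mu$ to every bonus, Algorithm~\ref{alg:slots} minimizes $E(C)-\mu C_m$. Every schedule has $|E|\le\Gamma:=M^2\beta$. So the minimizer has size $0$ for $\mu=-3\Gamma$, and size $M\ge n$ for $\mu=3\Gamma$.

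After $O(\log(mn\beta/\eps))$ bisection steps, we have $\mu<\mu'\le\mu+\eps/n$ and corresponding minimizers $C,C'$ with $C_m\le n\le C'_m$. Put $h=n-C_m$, and apply Lemma~\ref{lem:exchange} with $\psi(z)=\min\{h,\max\{z,0\}\}$. In $O(m)$ operations we get a schedule $\hat C$ of size $n$ and a schedule $\hat C'$ of size $C'_m-h$. The lemma and the optimality of $C'$ give
\[
E(\hat C)\le E(C)+E(C')-E(\hat C')\le E(C)+\mu'h .
\]
By the optimality of $C$, every schedule of size $n$ costs at least $E(C)+\mu h$. Since $(\mu'-\mu)h\le\eps$, the schedule $\hat C$ is $\eps$-optimal.
\end{proof}

\section{Analysis for a Single Window}\label{sec:one}

We now consider the original model, in which the optimal schedule is unique \cite[Theorem 4.7]{DPKA25}. We find the size of its two piles in constant time, and then solve for the remaining unknown by Newton's method. Let $a$ be the least positive integer with
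\begin{equation}\label{eq:a}
(n-2a-1)\ln(1+1/a)<\tau .
\end{equation}
The inequality holds at $\lfloor n/2\rfloor$, so $k=n-2a$ is nonnegative.

\begin{lemma}\label{lem:a}
We have $\frac n{2+\tau}-\frac12<a\le\big\lceil\frac n{2+\tau}\big\rceil$. Hence $a$ can be found in $O(1)$ operations.
\end{lemma}

\begin{proof}
We use $1/(z+\frac12)<\ln(1+1/z)<1/z$ for $z>0$. If $z\ge n/(2+\tau)$, then $n-2z-1<\tau z$, so $z$ satisfies \eqref{eq:a}. If $z+\frac12\le n/(2+\tau)$, then $n-2z-1\ge\tau(z+\frac12)$, so $z$ does not.
\end{proof}

The next lemma restates the structure found in \cite{DPKA25}, with a short proof for completeness. Let
\[
F(y)=2(\ln a-y)+(k-1)\ln(1+e^{-y}).
\]

\begin{lemma}\label{lem:shape}
The optimal schedule has $a$ ads at each end of $[0,\tau]$. If $k\ge1$, then $F(y)=\tau$ has a unique solution $y^*$, and $a-1\le e^{y^*}<a$. The other $k$ ads are then evenly spaced from $\ln a-y^*$ to $\tau-(\ln a-y^*)$.
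\end{lemma}

\begin{proof}
The function $\sum_{h<i}e^{-(t_i-t_h)}$ is convex on $[0,\tau]^n$, and the proposed schedule is symmetric. It is therefore enough to check that $r_i=\ell_i$ for the interior ads and that $r_a\ge\ell_a=a-1$. The earlier ads at time $0$ have larger values of $r_i-\ell_i$.

If $a\ge2$, the minimality of $a$ gives $(k+1)\ln\frac a{a-1}\ge\tau$. For $k=0$ this says that $r_a=ae^{-\tau}\ge a-1$, which is also true for $a=1$.

Let $k\ge1$. Then $F$ decreases strictly from $+\infty$, and $F(\ln a)<\tau$ by \eqref{eq:a}. If $a\ge2$, then $F(\ln(a-1))=(k+1)\ln\frac a{a-1}\ge\tau$. This locates $\theta=e^{y^*}$. The equation $F(y^*)=\tau$ says that the two outer gaps are $\ln(a/\theta)$ and the inner gaps are $\ln(1+1/\theta)$. So every interior ad has $\ell_i=\theta$, and $r_i=\theta$ by symmetry. Finally, $r_a=\theta(\theta+1)/a\ge a-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
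For $k\le1$ the schedule is explicit, so let $k\ge2$. We first place $y^*$ in an interval of length at most $\ln2$. For $a\ge2$, Lemma~\ref{lem:shape} does this. For $a=1$, we have $y^*<0$ and $F(y)=-(k+1)y+(k-1)\ln(1+e^y)$. Hence $0\le y^*+\tau/(k+1)\le\ln2$.

We start Newton's method at the midpoint of the interval, where the error is below $1/2$. We have
\[
0\le F''(y)=\frac{(k-1)e^y}{(1+e^y)^2}\le2+\frac{k-1}{1+e^y}=|F'(y)| .
\]
So $\ln|F'|$ is $1$-Lipschitz. By Taylor's theorem, one Newton step turns an error $\xi\le1/2$ into an error of at most $\frac12e^{\xi}\xi^2\le\xi^2$. After $O(\log\log(n(2+T)/\eps))$ steps, $|y-y^*|\le\eps/(nT)$.

Put the first interior ad at the point of $[0,\tau/2]$ nearest to $\ln a-y$. Put the last one symmetrically, and space the others evenly. Every time is then within $|y-y^*|$ of its optimal value. Returning to the original units multiplies errors by $T/\tau$. Since $k\ge2$, \eqref{eq:a} gives $\tau>\ln(1+1/a)>1/n$. So the final error is at most $\eps$.
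\end{proof}

\section{Implications}\label{sec:impl}

Lemmas~\ref{lem:trial}, \ref{lem:closed}, \ref{lem:threshold} and~\ref{lem:a} show what optimal schedules look like.

\begin{observation}
Optimal schedules have the following form.
\begin{itemize}
\item Each window holds a pile at its start, evenly spaced ads, and a pile at its end. Any of the three may be empty.
\item With slots and no prescribed size, it is optimal to add ads at slot $j$ until the fatigue level reaches $\theta_j$ or the cap is met. This is the order-up-to rule of inventory theory.
\item In the original model, each pile has $n/(2+T\ln(1/\delta))$ ads, up to an error smaller than $1$.
\end{itemize}
\end{observation}

\subsection{Choosing the number of ads}

In \cite{DPKA25}, the best size $n\le\tilde n$ is found by trying every size, in quasi-quadratic time. The same search is now quasi-linear.

\begin{corollary}
For any $B$ and $\tilde n\ge2$, we can find a schedule whose reward is within $\gamma\eps$ of the best over all sizes $n\le\tilde n$ in $\tilde n\cdot\poly(m)\log\tilde n\log(\tilde n(2+\tau)/\eps)$ operations. For one window, $O(\tilde n\log\log(\tilde n/\eps))$ operations suffice.
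\end{corollary}

\begin{proof}
Sizes $0$ and $1$ are trivial. For each other feasible $n$, compute an $\eps$-optimal schedule and its cost. Keep a running sum of $B$, and return the schedule of largest reward. For one window, Newton's method needs only the accuracy $|y-y^*|\le\eps/n^2$. The loss of two piles and an arithmetic progression is given in closed form by geometric sums.
\end{proof}

\subsection{Arbitrary bonus functions}

Suppose that there are no caps, and that an ad at time $t$ earns an arbitrary bounded bonus $b(t)$. We assume only an oracle that returns a maximizer of $b$ on a closed interval, together with its value. Let $\beta=1+\sup|b|$.

\begin{corollary}
Let $m=\lceil4\tau/\eps\rceil$. With $m$ oracle calls and $O(m\log^2(mn)\log(mn\beta/\eps))$ operations, we can find a schedule $S$ of size $n$ such that $E(S)\le E(S')+\eps(1+L(S'))$ for every schedule $S'$ of size $n$.
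\end{corollary}

\begin{proof}
Cut $[0,\tau]$ into $m$ equal cells, and use the distinct maximizers of the cells as slots with cap $n$. Moving each ad of $S'$ to the maximizer of its cell lowers no bonus. It multiplies each term of the loss by at most $e^{\eps/2}\le1+\eps$. Now apply Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{Other forgetting curves}

If one schedule serves users with different decay parameters, the average loss has the curve $f(u)=\sum_{h=1}^k\pi_h\delta_h^u$, where $\pi_h\ge0$ and $\sum_h\pi_h=1$. Corollary~\ref{cor:mid} and Lemma~\ref{lem:noise} still apply, so only Algorithm~\ref{alg:times} has to be replaced. We use the following result.

\begin{theorem}[{\cite[Theorem 1.3]{DLY21}}]\label{thm:dly}
Consider $\min\{c^\top x:Ax=b,\ x\in\mathcal K\}$ in $N$ variables. Let $A$ have full row rank, and let $\mathcal K$ be a product of convex sets (blocks) of constant dimension with constant-time membership tests. Suppose that $\mathcal K$ has diameter $R$ and contains the ball of radius $r$ around a given feasible point. Join two rows of $A$ if they involve a common block, and suppose that a tree decomposition of this graph of width $w$ is given. Then for $0<\xi\le1/2$, a feasible point with value within $\xi\|c\|_2R$ of the minimum can be found in expected time $\tilde O(Nw^2\log(R/r)\log(R/(r\xi)))$.
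\end{theorem}

\begin{theorem}\label{thm:mix}
For a mixture of $k$ decay rates, let $\tau=T\max_h\ln(1/\delta_h)$. For arbitrary windows, bonuses and caps, an $\eps$-optimal schedule can be found in expected time $n\cdot\poly(m,k,\log(n(2+\tau)/\eps))$.
\end{theorem}

\begin{proof}
Rescale time so that the horizon is $1$. Then $f(u)=\sum_h\pi_he^{-\lambda_hu}$ with $0<\lambda_h\le\tau$. Fix $C\in\mathcal C$. If ad $i$ belongs to the window $[p,q]$, write $t_i=p+u_i(q-p)$. Set $y_{h,1}=0$, and minimize $\sum_h\pi_h\sum_{i\ge2}z_{h,i}$ subject to the convex constraints
\[
y_{h,i}\ge\ln\big(1+e^{\,y_{h,i-1}-\lambda_h(t_i-t_{i-1})}\big),\qquad z_{h,i}\ge e^{y_{h,i}}-1\qquad(2\le i\le n),
\]
with $u_i\in[0,1]$, $y_{h,i}\in[0,2+\ln n]$ and $z_{h,i}\in[0,10n]$.

By induction, $z_{h,i}\ge\sum_{j<i}e^{-\lambda_h(t_i-t_j)}$. So the objective is at least $\sum_{j<i}f(|t_i-t_j|)$, which is the loss of the schedule obtained by sorting $t$. If $t$ is already sorted, making the two displayed constraints tight gives equality and respects the bounds. Thus the program computes the least loss for the count vector $C$.

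To obtain an interior point, take $u_i=1/2$ and $z_{h,i}=5n$, and let $y_{h,i}$ exceed its tight value by $(i-1)/n$. The map $v\mapsto\ln(1+e^v)$ is $1$-Lipschitz, so every constraint and bound has slack at least $1/n$. All constraints are $O(n+\tau)$-Lipschitz within the bounds.

Make each variable a block. Give each displayed constraint a block of private copies of its variables, with the same bounds, and tie every copy to its original by an equation. Each equation has its own copy, so the rows are independent. There are $O(k)$ equations for each index $i$, and equations that share a block have equal or consecutive indices. Theorem~\ref{thm:dly} therefore applies with $N=O(nk)$, $w=O(k)$ and $R/r=\poly(n,k,2+\tau)$. It gives a schedule of cost $\tilde\Phi(C)\in[\Phi(C),\Phi(C)+\eta]$, and the tight recursion evaluates this cost in $O(nk)$ operations.

We store every answer, so that $\tilde\Phi$ is a well-defined function; on vectors that are never queried we may take $\tilde\Phi=\Phi$. The proof of Theorem~\ref{thm:main}(a) now goes through.
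\end{proof}

Theorem~\ref{thm:mix} also covers power-law forgetting, $f(u)=(1+u)^{-\alpha}$ with $\alpha>0$ fixed. Beylkin and Monz\'on \cite{BM10} construct a positive combination of exponentials that is within $\xi$ of this curve on $[0,T]$. The number of terms and the rates are polylogarithmic in $(2+T)/\xi$. Taking $\xi$ to be a small multiple of $\eps/n^2$ and normalizing the weights gives expected time $n\cdot\poly(m,\log(n(2+T)/\eps))$.

\section{Conclusion}\label{sec:concl}

We showed that ad scheduling under fatigue stays tractable when rewards vary over time, although the problem is no longer convex. Under exponential decay, the work is polylogarithmic in the number of ads, and for slots it is also quasi-linear in the length of the input. Our results are theoretical, and we report no experiments.

\subsection{Limitations/Extensions}

\noindent\textbf{Many long windows.}
The polynomial in $m$ in Theorem~\ref{thm:main}(a) comes mostly from general submodular minimization, and we have not optimized it. We do not know whether a quasi-linear dependence on $m$ is possible for windows of positive length together with a polylogarithmic dependence on $1/\eps$.

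\smallskip\noindent\textbf{Exactness and precision.}
Our bounds count operations on real numbers, not on bits. For slots, we do not know whether the exact optimum of a prescribed size can be found in quasi-linear time.

\smallskip\noindent\textbf{Unequal ads.}
Lemma~\ref{lem:exchange} moves ads between schedules, so it needs the ads to be interchangeable. Ads of different strengths, and ads from competing advertisers, require other ideas.

\begin{thebibliography}{CHRH22}

\bibitem[AGH00]{AGH00}
E. Altman, B. Gaujal, and A. Hordijk.
Multimodularity, convexity, and optimization properties.
\emph{Mathematics of Operations Research}, 25(2):324--347, 2000.

\bibitem[AWZ26]{AWZ26}
G. Aggarwal, Y. Wang, and M. Zhao.
Online advertising with spatial interactions.
arXiv:2602.12481, 2026.

\bibitem[BM10]{BM10}
G. Beylkin and L. Monz\'on.
Approximation by exponential sums revisited.
\emph{Applied and Computational Harmonic Analysis}, 28(2):131--149, 2010.

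\bibitem[CHRH22]{CHRH22}
M. Curmei, A. A. Haupt, B. Recht, and D. Hadfield-Menell.
Towards psychologically-grounded dynamic preference models.
In \emph{ACM Conference on Recommender Systems}, pages 35--48, 2022.

\bibitem[DLN24]{DLN24}
S. Di Marino, M. Lewin, and L. Nenna.
Ground state energy is not always convex in the number of electrons.
arXiv:2409.08632, 2024.

\bibitem[DLY21]{DLY21}
S. Dong, Y. T. Lee, and G. Ye.
A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path.
In \emph{STOC}, 2021. Full version: arXiv:2011.05365.

\bibitem[DPKA25]{DPKA25}
K. G. Darmasubramanian, A. Pareek, A. Khan, and A. Agarwal.
Ads that stick: Near-optimal ad optimization through psychological behavior models.
arXiv:2509.20304, 2025.

\bibitem[DSST89]{DSST89}
J. R. Driscoll, N. Sarnak, D. D. Sleator, and R. E. Tarjan.
Making data structures persistent.
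\emph{Journal of Computer and System Sciences}, 38(1):86--124, 1989.

\bibitem[Emm26]{Emm26}
M. T. M. Emmerich.
Polynomial-time Riesz-energy subset selection for ordered point sets on lines and $\ell_1$-staircases.
arXiv:2606.16946, 2026.

\bibitem[FM00]{FM00}
S. Fujishige and K. Murota.
Notes on L-/M-convex functions and the separation theorems.
\emph{Mathematical Programming}, 88:129--146, 2000.

\bibitem[Haj85]{Haj85}
B. Hajek.
Extremal splittings of point processes.
\emph{Mathematics of Operations Research}, 10(4):543--556, 1985.

\bibitem[Hub78]{Hub78}
J. Hubbard.
Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts.
\emph{Physical Review B}, 17:494--505, 1978.

\bibitem[JHFW20]{JHFW20}
S. W. Jewell, T. D. Hocking, P. Fearnhead, and D. M. Witten.
Fast nonconvex deconvolution of calcium imaging data.
\emph{Biostatistics}, 21(4):709--726, 2020.

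\bibitem[LKLM21]{LKLM21}
L. Leqi, F. K{\i}l{\i}n\c{c}-Karzan, Z. C. Lipton, and A. L. Montgomery.
Rebounding bandits for modeling satiation effects.
In \emph{NeurIPS}, 2021.

\bibitem[Mur03]{Mur03}
K. Murota.
\emph{Discrete Convex Analysis}.
SIAM, 2003.

\bibitem[OW13]{OW13}
A. A. Obizhaeva and J. Wang.
Optimal trading strategy and supply/demand dynamics.
\emph{Journal of Financial Markets}, 16(1):1--32, 2013.

\bibitem[Ryt03]{Ryt03}
W. Rytter.
Application of Lempel--Ziv factorization to the approximation of grammar-based compression.
\emph{Theoretical Computer Science}, 302:211--222, 2003.

\bibitem[Top78]{Top78}
D. M. Topkis.
Minimizing a submodular function on a lattice.
\emph{Operations Research}, 26(2):305--321, 1978.

\end{thebibliography}
\end{document}
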